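# A direct proof that bias and sensitivity are uniquely determined in multialternative detection tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A model can separate choice bias from perceptual sensitivity only if different parameter values predict different behavior. Sridharan, Steinmetz, Moore and Knudsen gave such a uniqueness theorem for their multialternative detection (m-ADC) model, with an argument that uses eight lemmas and an induction on the number of alternatives. The theorem also follows from results in economics, which are proved by convex analysis or through the substitution properties of demand.

We give a proof that consists of one inclusion between two decision regions. Given two sets of criteria, consider the location at which they differ most. The region for responding to that location under one set lies inside the region under the other, and the difference contains an open box. The two response probabilities are therefore unequal. This observation identifies both the criteria and the sensitivities, for any number of alternatives. It requires no induction, differentiation or convexity, and it allows the noise to be correlated across locations.

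## Author Summary

A subject who often reports a target at one location may see well there, or may simply favor that answer. The m-ADC model assigns a separate parameter to each explanation. We show in a few lines why the model never confuses them: whenever two parameter settings differ, one can point to a particular false-alarm rate or hit rate on which they disagree.

## Introduction

A perceptual report depends on the evidence available to the subject and on how much evidence the subject demands before responding. In a Yes/No task, signal detection theory measures the first by a sensitivity and the second by a criterion. Explicit formulas recover both from the hit and false-alarm rates [1].

Now suppose that the target may appear at any one of $m$ locations, or at none (a catch trial). Building on DeCarlo's treatment of forced choice [2], Sridharan and colleagues modeled this task with one sensitivity and one criterion per location [3, 4]. The response probabilities are then coupled nonlinear integrals, and explicit inversion formulas are no longer at hand. The central theorem of [3] states that these probabilities nevertheless determine all $2m$ parameters. The difficulty is that several criteria can change together, with opposing effects on any given response.

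The same difficulty arises in economics, when utilities are inferred from choice probabilities, and general inversion theorems are known there [5–7]. Here, we avoid those theorems by examining a single response, chosen so that the opposing effects cannot cancel. The idea of looking at the most extreme coordinate is borrowed from the classical proof that equilibrium prices are unique when goods are gross substitutes [8–10]. In the m-ADC model, this idea can be applied directly to the decision rule, and no preliminary properties of the response probabilities are needed. The proof below relies on none of the cited results.

## Results

### The m-ADC model in terms of decision regions

Let $X_k=1$ if the stimulus is at location $k\in\{1,\dots,m\}$, and $X_k=0$ otherwise. The decision variable at that location is

$$\Psi_k=d_kX_k+\varepsilon_k,$$

where $d_k$ is the sensitivity and $\varepsilon_k$ is noise. Each location also has a criterion $c_k$. The subject reports the location with the largest margin $\Psi_k-c_k$, provided that this margin is positive. If no margin is positive, the subject gives the NoGo response, labeled $0$. All $c_k$ and $d_k$ may be arbitrary real numbers.

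The distribution of the noise is fixed, and we make one assumption about it.

> **Noise assumption.** The vector $\varepsilon=(\varepsilon_1,\dots,\varepsilon_m)$ has a density, and every open box (a product of nonempty open intervals) has positive probability.

This covers the setting of [3], in which the $\varepsilon_k$ are independent and have continuous, fully supported densities, Gaussian or otherwise. The density serves only to give ties probability zero.

Call $a_k=c_k-d_kX_k$ the *net criterion* at location $k$, so that the margin there is $\varepsilon_k-a_k$. Ties aside, the subject reports location $i$ exactly when $\varepsilon$ lies in the region

$$\boxed{\,R_i(a)=\{e\in\mathbb R^m:\ e_i>a_i\ \text{ and }\ e_i-e_k>a_i-a_k\ \text{ for all }k\ne i\}\,}\tag{1}$$

Write $P_i(a)=\Pr(\varepsilon\in R_i(a))$. Let $p^i_j$ be the probability of response $i$ to a stimulus at location $j$, with $j=0$ for catch trials. If $u_j$ denotes the $j$-th unit vector, then

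$$p^i_0=P_i(c),\qquad p^i_j=P_i(c-d_ju_j),\qquad i,j\in\{1,\dots,m\}.\tag{2}$$

For independent noise, these are exactly the integral equations of [3] (see Methods).

### Uniqueness of criteria and sensitivities

> **Theorem.** For every $m\ge1$, at most one parameter set $(c,d)\in\mathbb R^m\times\mathbb R^m$ produces given false-alarm rates $p^1_0,\dots,p^m_0$ and hit rates $p^1_1,\dots,p^m_m$. The false-alarm rates alone determine $c$. Given $c$, the hit rate $p^j_j$ determines $d_j$.

Both parts are instances of one lemma.

> **Lemma 1.** Let $a\ne b$ be vectors in $\mathbb R^m$, and let $i$ be a location at which $|b_i-a_i|$ is largest. Then $P_i(a)\ne P_i(b)$.

In words, the location whose net criterion changes most must show a change in its response rate.

**Proof.** Exchanging $a$ and $b$ if necessary, assume that $b_i>a_i$.

(i) For every $k$, the choice of $i$ gives $b_i-a_i\ge b_k-a_k$, that is, $b_i-b_k\ge a_i-a_k$. Each threshold in (1) is thus at least as high for $b$ as for $a$. Hence $R_i(b)\subseteq R_i(a)$.

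(ii) Consider the open box
$$B=\{e:\ a_i<e_i<b_i\ \text{ and }\ e_k<a_k\ \text{ for all }k\ne i\}.$$
It lies in $R_i(a)$, because $e_i-a_i>0>e_k-a_k$. It is disjoint from $R_i(b)$, because $e_i<b_i$.

Therefore $P_i(a)-P_i(b)\ge\Pr(\varepsilon\in B)>0$. ∎

#### I. Uniqueness of the criteria

If $c\ne c'$, Lemma 1 supplies a location $i$ with $P_i(c)\ne P_i(c')$. By (2), the false-alarm rates at that location differ.

#### II. Uniqueness of the sensitivities

If $c=c'$ but $d_j\ne d'_j$, the vectors $c-d_ju_j$ and $c-d'_ju_j$ differ only at location $j$. Lemma 1 applies with $i=j$, so by (2) the hit rates at $j$ differ. The theorem is proved. ∎

The argument is easy to picture for $m=2$. The region $R_1(a)$ is a wedge with apex $a$, bounded by a vertical ray and a diagonal ray. If the first net criterion rises, and rises at least as much as the second, the apex moves into the wedge or along its diagonal edge. The translated wedge then lies inside the original one and leaves a vertical strip uncovered.

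### Other response rates and other task designs

Sridharan and colleagues remark that mislocalization rates can replace hit rates, and that their results carry over to forced-choice (m-AFC) tasks [3]. The following lemmas make these remarks precise. They are not needed for the theorem and are proved in the Appendix.

> **Lemma 2.** Given $c$, any single probability $p^r_j$ with $r\in\{0,\dots,m\}$ determines $d_j$.
>
> **Lemma 3.** Suppose that there are no catch trials and that the subject always reports the location with the largest margin. If $m\ge3$, the response probabilities determine every $d_j$ and every difference $c_k-c_l$.

Psychometric functions need no separate argument. If $d_j$ depends on the stimulus strength $\xi$ while the criteria do not, Part II determines $d_j(\xi)$ at each strength tested.

## Discussion

### Assumptions and extensions of the proof

The proof never factors the noise distribution. It therefore covers any fixed nonsingular Gaussian covariance, a model extension suggested in [3]. Some condition on the support is necessary: with bounded noise, all sufficiently high criteria give false-alarm rates of zero.

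The box also gives a stability estimate. Suppose that $a,b\in[-L,L]^m$ and that the noise density is at least $\kappa>0$ on $[-L-1,L]^m$. The part of $B$ on which $e_k>a_k-1$ for all $k\neq i$ lies in this cube and has volume $b_i-a_i$. Hence

$$\max_k|P_k(a)-P_k(b)|\ \ge\ \kappa\,\max_k|a_k-b_k|.$$

Brandt, Sørensen and Fosgerau obtain local bounds of this kind by convex analysis, and characterize when they hold [11].

Like the theorem of [3], ours concerns uniqueness only. An arbitrary table of $m^2+m$ response probabilities need not be fitted exactly by any choice of the $2m$ parameters.

### Relationship to previous proofs

The argument in [3] first settles $m=2$ and then adds one alternative at a time. It does so by absorbing a root of one cumulative distribution function into each of the others. Its Lemma 5 shows that, if two solutions differ in the same direction in all criteria but one, they differ in that direction in the last as well. The converse is then asserted, which as written does not exclude two criteria rising while two fall. Our proof needs neither this step nor the induction.

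In economic terms, the m-ADC model is an additive random utility model with NoGo as the outside option. Injectivity of $a\mapsto P(a)$ is a form of the Hotz–Miller inversion theorem [5] and is not new, even for correlated noise. Three established routes lead to it.

**Convexity.** One introduces the expected maximal utility, identifies its gradient with the choice probabilities, and proves strict convexity. Sørensen and Fosgerau obtain necessary and sufficient conditions in this framework, so their result is more general than ours [7]. Cotton's recent proof for correlated Gaussian noise expresses the Hessian through a graph Laplacian [12]. A derivative-free variant adds two optimality inequalities and takes expectations to obtain the "law of demand" (see [13], Example 4), after which the case of equality must still be excluded. Lemma 1 uses no auxiliary function, no averaging over responses and no analysis of an equality case.

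**Connected substitutes.** Berry, Gandhi and Haile assume that all alternatives are weak substitutes and that strict substitution links them into a connected system. They deduce that total demand rises on the set of alternatives whose utilities rose ([6], Lemma 3). As Allen notes [13], some individual demand must then move with its own utility, which is the P-function property of Moré and Rheinboldt [14]. Lemma 1 names such an alternative at the outset. The substitution hypotheses, the connectivity argument and the sum over a set of alternatives all drop out.

**Gross substitutes.** The closest earlier idea is the uniqueness argument for equilibrium prices, associated with Wald [8] and with Arrow, Block and Hurwicz [9]. In its textbook form ([10], Proposition 17.F.3), one price vector is rescaled to dominate the other, with equality at an extreme coordinate. The remaining prices are then changed one at a time. To use that argument here, one would add a criterion for NoGo, check invariance under a common shift, and prove that raising any criterion strictly increases the probability of each other response. We retain only the choice of an extreme coordinate. The inclusion in step (i) replaces the rescaling and the sequence of changes, and the box in step (ii) replaces the strict cross-effects.

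Our contribution is thus the direct argument and its use for both families of parameters. We do not claim the extremal device as our own, and Lemma 1 is elementary enough that it may have been noticed before.

### Conclusion

Uniqueness in the m-ADC model can be read from its decision rule. When the net criteria change, the decision region for the location that changed most either shrinks or grows, and its probability changes with it. Catch trials therefore fix the criteria, and stimulus trials then fix the sensitivities.

## Methods

### Linking decision regions to the integral equations

Suppose that the $\varepsilon_k$ are independent, with densities $f_k$ and distribution functions $F_k$. Given $\varepsilon_i=s$, the conditions in (1) are $s>a_i$ and $\varepsilon_k<s-a_i+a_k$ for each $k\ne i$. Integrating over $s$ gives

$$P_i(a)=\int_{a_i}^{\infty}\prod_{k\ne i}F_k(s-a_i+a_k)\,f_i(s)\,ds.$$

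With $a_k=c_k-d_kX_k$, this is system (6) of [3]. If each $f_k$ has full support, the probability of an open box is a product of positive numbers, so the noise assumption holds. The theorem therefore shows that this system has at most one solution, which is the uniqueness statement of [3].

## Supporting Information: Appendix

### A.1 Proof of Lemma 2: Recovering a sensitivity from any one response rate

**Assertion:** *For fixed $c$ and each $r\in\{0,\dots,m\}$, distinct values of $d_j$ give distinct values of $p^r_j$.*

**Proof:** The case $r=j$ is Part II, so let $r\ne j$. Two distinct values of $d_j$ give net criteria $a$ and $b=a+tu_j$, labeled so that $t>0$. Passing from $a$ to $b$ lowers the margin at $j$ and leaves the other margins unchanged. Every noise vector that yields response $r$ under $a$ therefore yields it under $b$. It remains to find an open box on which response $r$ occurs under $b$ only.

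For $r=0$, take $0<e_j-a_j<t$ and $e_k<a_k$ for all $k\ne j$. The response is $j$ under $a$ and NoGo under $b$.

For $r\ge1$, take

$$0<e_r-a_r<t/2<e_j-a_j<t,\qquad e_k<a_k\quad(k\ne r,j).$$

Under $a$, the response is $j$. Under $b$, only the margin at $r$ is positive, so the response is $r$. ∎

### A.2 Proof of Lemma 3: Uniqueness in the forced-choice model

**Assertion:** *For $m\ge3$, the forced-choice response probabilities on stimulus trials determine all sensitivities and all differences between criteria.*

**Proof:** Fix a stimulus condition with net criteria $a$. For $k<m$, put $\eta_k=\varepsilon_k-\varepsilon_m$ and $\alpha_k=a_k-a_m$. Location $i<m$ has the strictly largest margin exactly when $\eta\in R_i(\alpha)$, where the region (1) is now taken in dimension $m-1$.

The vector $\eta$ is the image of $\varepsilon$ under a surjective linear map, so it has a density. The preimage of an open box under this map is open and nonempty, and hence has positive probability. Thus $\eta$ satisfies the noise assumption. By Lemma 1, the response probabilities in this condition determine $\alpha$, and with it every difference $a_k-a_l$.

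Given $k\ne l$, choose a stimulus location $j\notin\{k,l\}$. In that condition $a_k-a_l=c_k-c_l$, so this difference of criteria is determined. With the stimulus at $k$ instead, $a_k-a_l=c_k-c_l-d_k$, which then determines $d_k$. ∎

The restriction $m\ge3$ is needed. For $m=2$, the forced-choice probabilities depend only on $c_1-c_2-d_1$ and $c_1-c_2+d_2$. A further constraint, such as $d_1=d_2$, is then required to separate bias from sensitivity.
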